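# Discriminative Learning by Counting: Reweighted Maximum Likelihood for Two-Class Belief Net Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a belief net classifier can be set generatively, by counting frequencies, or discriminatively, by optimizing conditional likelihood. When the structure is wrong, counting can give a much worse classifier. This paper asks whether counting can close the gap if it may count some training instances more often than others. For two classes and complete data, we show that it can, on "nested" structures, which include naïve Bayes and tree-augmented naïve Bayes (TAN). For every sample, there are integer weights under which plain maximum likelihood has training error as low as that of any positive parameter setting. There are also weights under which, once the log-odds are multiplied by a constant, it comes arbitrarily close to the best empirical conditional likelihood. The underlying fixed-point argument gives a separation theorem for arbitrary structures. We then consider how to find the weights. For naïve Bayes we prove a perceptron convergence theorem: counting only the mistakes terminates on linearly separable data, and a class-balanced variant does so in polynomially many steps when the margin is inverse-polynomial. For TAN, finding weights that give zero training error is PPAD-complete, even when a perfect classifier with inverse-polynomial margin is supplied.

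**Keywords:** (Bayesian) belief nets, Discriminative learning, Instance weighting, Mistake bounds, PPAD

## 1. Introduction

The simplest way to fill in the tables of a belief net is the "observed frequency estimate" (OFE), which maximizes likelihood. Greiner, Su, Shen and Zhou (GSSZ05) found that their discriminative learner ELR, which climbs the *conditional* likelihood, often classifies better, especially when the structure is too simple. They explain this by noting that OFE ties each table to the local empirical distribution, while ELR is free to compensate for missing arcs. They also ask whether there are cheaper algorithms for the task.

One natural proposal is to keep counting, but to count the difficult instances more often. This idea appears in mistake-driven naïve Bayes (Lit95), in spam filters that retrain on their errors (Yer04), and in the "discriminative frequency estimate" (SZLM08). It is not clear that it should work. The weights are positive and the labels stay fixed, so each class must still be modeled by frequencies of its own instances. Moreover, one set of weights must serve all of the tables at once.

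We show that, for two classes and complete data, these restrictions cost nothing in training error on naïve Bayes, on TAN, and on the other structures that meet the convexity condition of Wettig *et al.* (WGR⁺03). In particular, every linear threshold function on the Boolean cube is *exactly* the maximum-likelihood naïve Bayes classifier for some full-support distribution of correctly labeled examples. Under the uniform distribution, naïve Bayes already fails on some $m$-of-$n$ concepts (DP97).

Finding the weights is a different matter. Direct discriminative training is convex for both naïve Bayes and TAN. Finding weights that reproduce a perfect classifier with inverse-polynomial margin takes polynomial time for the first, and is as hard as finding a Nash equilibrium for the second.

Section 2 sets up the task. Section 3 shows that good weights exist and gives the complexity of finding them. Section 4 analyzes counting algorithms for naïve Bayes, and Section 5 discusses earlier work. All proofs are in the appendix.

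## 2. Framework

A structure $G$ is a directed acyclic graph on $N$ discrete variables: a class $C\in\{+1,-1\}$ and at least one attribute. Its parameters $\Theta$ are the $K$ entries $\theta_{d|\mathbf f}$ of its conditional probability tables. We call $\Theta$ *positive* if all of its entries are. A sample $S$ is a list of $m$ complete labeled instances $z=\langle c,\mathbf x\rangle$. **Throughout, there are two classes and the data are complete.**

The *margin* of an instance is

$$M_z(\Theta)=\ln P_\Theta(c,\mathbf x)-\ln P_\Theta(-c,\mathbf x).$$

We say that $\Theta$ classifies $z$ correctly if $M_z(\Theta)>0$, so ties count as errors. For $\beta\ge1$, let

$$\mathrm{LCL}_\beta(\Theta)=-\frac1m\sum_{z\in S}\ln\bigl(1+e^{-\beta M_z(\Theta)}\bigr).$$

Then $\mathrm{LCL}_1$ is the empirical log conditional likelihood that ELR climbs. A larger $\beta$ scales up the log-odds and changes no decision.

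**Weighted counting.** Give each instance a weight $\omega_z>0$, and write $\omega(\cdot)$ for the total weight of the instances that match an assignment. The net $\mathrm{OFE}(\omega)$ has entries

$$\theta_{d|\mathbf f}=\omega(d,\mathbf f)\,/\,\omega(\mathbf f).$$

A row that matches no instance is taken to be uniform. There is no prior and no smoothing. For integer weights, this is ordinary maximum likelihood on a sample with duplicated instances.

**Nested structures.** Let $F_0$ be the parents of $C$, and let $X_1,X_2,\dots$ be its children. Write $U_i$ for the parents of $X_i$ other than $C$, and $F_i=U_i\cup\{X_i\}$. We call $G$ *nested* if the children can be ordered so that each $U_i$ is contained in some $F_j$ with $j<i$. This is essentially the condition under which conditional likelihood maximization is known to be convex (WGR⁺03; RWG⁺05). It holds for naïve Bayes and for TAN (FGG97).

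## 3. Theoretical Analysis

When can weights make OFE classify a sample perfectly? For a distribution $\lambda$ over instances, define

$$I_G(\lambda)=\ln2-H_\lambda(C\mid F_0)+\sum_i I_\lambda(C;X_i\mid U_i),\tag{1}$$

where $H_\lambda$ and $I_\lambda$ denote entropy and mutual information. This is the log-likelihood that $G$ gains by attending to the label, compared with treating it as an independent fair coin.

**THEOREM 1.** *Let $G$ be any structure and $R$ a nonempty part of the sample $S$. Suppose that $I_G(\lambda)\ge\Delta>0$ for every distribution $\lambda$ on $R$. Then there are positive integer weights $\omega$ on $S$, each $O(mN^2/\Delta^2)$, such that $\mathrm{OFE}(\omega)$ has margin at least $\Delta$ on every instance of $R$.*

As $I_G$ is continuous, this gives an alternative for every structure and every sample. Either some distribution on the sample hides the label completely from the tables of $G$, or some weighting makes OFE perfect.

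The proof uses a symmetry. Exchanging the two labels in a net gives another net with the same structure, and that net cannot have higher likelihood than OFE. Hence OFE always has a nonnegative *weighted average* margin. A fixed-point theorem supplies weights that concentrate on the instances whose margins, under those same weights, are smallest. The average is then close to the minimum.

On nested structures, the label cannot be hidden from the tables if some parameter setting predicts it. Counting can therefore compete with every parameter setting.

**THEOREM 2.** *Let $G$ be nested and let $S$ be any sample.*

*(a) For every positive $\Theta^*$ there are positive integer weights $\omega$ such that $\mathrm{OFE}(\omega)$ correctly classifies every instance of $S$ that $\Theta^*$ does. If $\Theta^*$ has entries at least $\gamma$, and margin at least $\sigma$ on those instances, then the weights are polynomially bounded in $m$, $N$, $\ln(1/\gamma)$ and $1/\sigma$.*

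*(b) For every $\beta\ge1$ there are positive integer weights $\omega$, each $O(mN^2\beta^4)$, such that for every $\gamma>0$ and every $\Theta^*$ with entries at least $\gamma$,*

$$\mathrm{LCL}_\beta(\mathrm{OFE}(\omega))\ \ge\ \mathrm{LCL}_1(\Theta^*)-\frac{N^2\ln^2(1/\gamma)}{\beta}.$$

Neither part assumes that the structure is correct or that the sample is separable. Part (a) reaches the minimum training error, which the maximizer of conditional likelihood need not do.

Can the weights be computed? To separate this question from the difficulty of finding a good classifier, we hand a perfect one to the algorithm.

> **REWEIGHT.** *Input:* a nested structure $G$, a sample $S$, positive rational parameters $\Theta^*$, and an integer $k\ge 1$ in unary, such that $P_{\Theta^*}(c,\mathbf x)\ge(1+1/k)\,P_{\Theta^*}(-c,\mathbf x)$ for all $\langle c,\mathbf x\rangle\in S$.
> *Output:* positive rational weights $\omega$ such that $\mathrm{OFE}(\omega)$ classifies all of $S$ correctly.

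The input condition is easy to check, and Theorem 2 shows that a solution always exists. Recall that PPAD is the class of total search problems whose complete members include finding approximate Brouwer fixed points (Pap94).

**THEOREM 3.** *REWEIGHT is PPAD-complete. It remains PPAD-hard when $G$ is a TAN structure, all attributes are binary, and $S$ is linearly separable. When $G$ is naïve Bayes, it can be solved in polynomial time.*

So unless all of PPAD is solvable in polynomial time, no scheme that only reweights instances is guaranteed to fit separable TAN data in polynomial time. The TAN classifier itself remains easy to find directly.

## 4. Counting Algorithms for Naïve Bayes

A naïve Bayes learner keeps a count $a_{iv}$ for each value $v$ of each attribute $i$ in the positive class, and a count $b_{iv}$ in the negative class. We require the counts to be consistent: $\sum_va_{iv}=n_+$ and $\sum_vb_{iv}=n_-$ for every $i$. With $p_{iv}=a_{iv}/n_+$ and $q_{iv}=b_{iv}/n_-$, the log-odds are $\rho+\ell(\mathbf x)$, where

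$$\rho=\ln\frac{n_+}{n_-},\qquad \ell(\mathbf x)=\sum_i\ln\frac{p_{ix_i}}{q_{ix_i}}.$$

The perceptron proof tracks the norm of a weight vector. We track the Bhattacharyya distance between the two fitted class models,

$$D=\sum_iD_i,\qquad D_i=-\ln\sum_v\sqrt{p_{iv}q_{iv}}.$$

**PROPOSITION 4.** *Let $\mathbf x$ be a positive instance with all $a_{ix_i},b_{ix_i}>0$. Counting it once more changes $D$ to a value $D'$ with*

$$(2n_++1)(D'-D)\ \le\ -D+\tfrac12\ell(\mathbf x)+\eta,\qquad \eta=\tfrac12\sum_i\ln\Bigl(1+\frac1{a_{ix_i}}\Bigr).$$

*The symmetric statement holds for a negative instance.*

Roughly, counting a mistake brings the class models closer together, while separability keeps them apart. We compare against linear functions $f(\mathbf x)=w_0+\sum_iw_{ix_i}$, and write $\|w\|^2=\sum_{i,v}w_{iv}^2$.

**Counting only the mistakes.** The first algorithm starts from consistent pseudo-counts, each at least $\alpha\ge1$. It reads instances in any order, and counts an instance only when it misclassifies it.

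**THEOREM 5.** *(a) On every linearly separable sequence, this algorithm makes finitely many mistakes.*

*(b) Suppose that both classes start from the same pseudo-counts, with total $n_0$. Let $0<\varepsilon\le1$, and let $f$ be a linear function with $\alpha\ge32K\max(1,\|w\|^2)/\varepsilon^2$. On every finite sequence, separable or not, the number of mistakes is at most*

$$(1+\varepsilon)\Bigl(\sum_t\max\{0,\,1-c_tf(\mathbf x_t)\}+2n_0(1+|\bar f|)\Bigr),$$

*where $\bar f$ is the mean of $f$ under the initial frequencies.*

Part (a) shows that "train until no errors" terminates on separable data. In part (b), take $f$ to be the log-odds of a positive naïve Bayes net, divided by $2\ln2$. The sum is then at most that net's conditional log loss, in bits.

**Keeping the classes balanced.** Part (b) relies on a strong prior. The second algorithm uses none. Fix an integer $n$, and spread total weight $n$ uniformly over each class of the sample. While $\mathrm{OFE}(\omega)$ misclassifies some instance:

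1. add $1$ to the weight of that instance;
2. multiply all the weights in its class by $n/(n+1)$.

**THEOREM 6.** *Suppose that both classes occur in $S$, that $cf(\mathbf x)\ge1$ on $S$, and that $n\ge K\|w\|^2$. Then this algorithm stops after $O(n\ln(nNm))$ steps.*

For attributes with a bounded number of values, the choice $n=\lceil K\|w\|^2\rceil$ matches the perceptron bound $O(N\|w\|^2)$ of (Nov62), up to the logarithm.

## 5. Related Results

Greiner *et al.* (GSSZ05) formulate discriminative parameter learning for general structures. Wettig *et al.* (WGR⁺03) and Roos *et al.* (RWG⁺05) reduce it to logistic regression under their structural condition. These methods search over the parameters directly, and do not ask whether the result is a frequency estimate.

Littlestone (Lit95) studied mistake-driven naïve Bayes experimentally. Littlestone and Mesterharm (LM97) proved mistake bounds for a different mistake-driven Bayesian learner, related to Winnow. We know of no earlier convergence proof for the counting rule of Theorem 5. The form of its part (b) follows the perceptron bounds for non-separable data (FS99).

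Su *et al.* (SZLM08) count each instance in proportion to the probability currently given to the wrong label. The weights in Theorem 2(b) come from a fixed point of that rule, applied to the scaled log-odds. Boosted belief net classifiers (JPR08) also reweight the data, but return a vote of many nets, where we return one. The TM algorithm (EL01) reduces conditional likelihood to a sequence of modified likelihood problems, which need not correspond to positive instance weights. Machine teaching (Zhu13) designs training sets for a given learner; our teacher may only repeat instances of the given sample.

Our potential $D$ comes from hypothesis testing, where the pair of distributions with the greatest Hellinger affinity yields a good test between two convex families (LC73). Goldenshluger, Juditsky and Nemirovski (GJN15) extend this to product distributions with parameters in convex sets. For naïve Bayes, the existence of separating weights can essentially be read off from their theorem. That theorem does not cover TAN, and it does not concern mistake-driven counting. The Euclidean analogue is the nearest-point view of support vector machines (BB00). Finally, our hardness proof starts from the Pure-Circuit problem of Deligkas *et al.* (DFHM22).

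## 6. Conclusions

### 6.1. Future Work

Our existence proofs exchange two labels and use the concavity of the complete-data likelihood. They do not cover three or more classes, or missing values. We do not know which non-nested structures satisfy the conclusion of Theorem 2. Theorem 5(a) gives no polynomial bound under a weak prior. Theorem 3 leaves open whether counting mistakes eventually terminates for TAN, and it does not restrict algorithms that add pseudo-counts.

### 6.2. Contributions

With two classes, complete data and a nested structure, frequency estimates can attain the minimum training error, provided the instances are suitably duplicated. After the log-odds are scaled, they can also approach the optimal conditional likelihood. What limits discriminative learning by counting is the cost of finding the weights. Table I summarizes the results.

**Table I.** Weights that give zero training error (two classes, complete data).

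| Structure | The weights exist if | Complexity of REWEIGHT |
|---|---|---|
| Naïve Bayes | some positive parameters are perfect | Polynomial time |
| TAN, or nested in general | some positive parameters are perfect | PPAD-complete |
| Arbitrary | $I_G(\lambda)>0$ for all $\lambda$ | Not considered |

## Appendix

### A. Proofs

We begin with facts shared by the first three theorems. Which entries of $\mathrm{OFE}(\omega)$ vanish does not depend on the positive weights $\omega$, and every instance of $S$ has positive probability. So the margin of an instance is either always $+\infty$, or always finite and continuous in $\omega$.

Given $R\subseteq S$, let $R'$ be its instances of finite margin. If $R'$ is empty, unit weights prove each existence claim, so assume that it is not. For $T>0$ and a distribution $\lambda$ on $R'$, give each $z\in S$ the weight $1+T\lambda_z$. Write $M_z(\lambda)$ for the resulting margins.

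**LEMMA 7.** *For every structure $G$ and every distribution $\lambda$ on $R'$,*

$$\sum_z\lambda_zM_z(\lambda)\ \ge\ 2I_G(\lambda)-2Nm/T.$$

*Proof.* Let $\Theta=\mathrm{OFE}(1+T\lambda)$, and let $\mathrm{LL}(\cdot)$ denote expected log-likelihood under $\lambda$. Its maximum $\mathrm{LL}^*$ is minus the sum, over all nodes, of the entropy of the node given its parents.

If $m_{\mathbf f}$ instances match a row $\mathbf f$ with $\lambda(\mathbf f)>0$, then

$$\theta_{d|\mathbf f}\ \ge\ \frac{\lambda(d\mid\mathbf f)}{1+m_{\mathbf f}/(T\lambda(\mathbf f))}.$$

This row therefore loses at most $m_{\mathbf f}/T$ relative to the maximum. Summing over rows and nodes gives $\mathrm{LL}(\Theta)\ge\mathrm{LL}^*-Nm/T$.

Let $\bar\Theta$ be $\Theta$ with the two labels exchanged in every table, so that $P_{\bar\Theta}(c,\mathbf x)=P_\Theta(-c,\mathbf x)$. Let $\Theta^\circ$ be the entrywise average of $\Theta$ and $\bar\Theta$. In $\Theta^\circ$ the class table is uniform, and no other table depends on the class. By (1), $\mathrm{LL}(\Theta^\circ)\le\mathrm{LL}^*-I_G(\lambda)$. Since $\mathrm{LL}$ is concave in the entries,

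$$\sum_z\lambda_zM_z(\lambda)=\mathrm{LL}(\Theta)-\mathrm{LL}(\bar\Theta)\ \ge\ 2\bigl(\mathrm{LL}(\Theta)-\mathrm{LL}(\Theta^\circ)\bigr)\ \ge\ 2I_G(\lambda)-\frac{2Nm}T.\qquad∎$$

*Rounding.* Replacing each weight $\omega_z\ge1$ by $\lceil\omega_z/\zeta\rceil$ multiplies it by a number in $[1/\zeta,(1+\zeta)/\zeta]$. This changes the logarithm of each nonzero entry by at most $\zeta$, and each finite margin by at most $2N\zeta$.

**Proof of Theorem 1:** Put $T=8Nm/\Delta$ and $\beta=4\ln(2m)/\Delta$. Let $\Phi(\lambda)$ be the distribution on $R'$ proportional to $e^{-\beta M_z(\lambda)}$. Its entropy is at most $\ln m$, so

$$\sum_z\Phi(\lambda)_z\,M_z(\lambda)\ \le\ \min_{z\in R'}M_z(\lambda)+\frac{\ln m}\beta.\tag{2}$$

The map $\Phi$ is continuous, so Brouwer's theorem gives a fixed point $\lambda$. By Lemma 7 and (2), every margin on $R'$ is then at least $2\Delta-\Delta/4-\Delta/4$. Rounding with $\zeta=\Delta/(8N)$ leaves at least $5\Delta/4$. Since $\Delta\le N\ln2$, the weights are $O(mN^2/\Delta^2)$. ∎

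**Proof of Theorem 2:** Fix a distribution $\lambda$, and put $J(F)=\ln2-H_\lambda(C\mid F)$. This function is monotone in $F$, and

$$J(F_i)=J(U_i)+I_\lambda(C;X_i\mid U_i).$$

As $G$ is nested, induction bounds $J(F_i)$ by $J(F_0)+\sum_{j\le i}I_\lambda(C;X_j\mid U_j)$, which is at most $I_G(\lambda)$. By Pinsker's inequality,

$$\sum_{\mathbf f}\bigl|\lambda(+1,\mathbf f)-\lambda(-1,\mathbf f)\bigr|\le\sqrt{2I_G(\lambda)},$$

where $\mathbf f$ ranges over the assignments to any one $F_i$.

If $\Theta^*$ has entries at least $\gamma$, its log-odds are a sum of at most $N$ terms. Each depends on a single $F_i$ and has absolute value at most $\ln(1/\gamma)$. With $B=N\ln(1/\gamma)$, we get

$$\sum_z\lambda_zM_z(\Theta^*)\le B\sqrt{2I_G(\lambda)}.\tag{3}$$

(a) Let $R$ be the instances that $\Theta^*$ classifies correctly; we may assume there are some. By (3), $I_G(\lambda)\ge\sigma^2/(2B^2)$ for every $\lambda$ on $R$. Apply Theorem 1.

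(b) Take $R=S$ and $T=20\beta^2Nm$. For $z\in R'$, let $r_z(\lambda)=1/(1+e^{\beta M_z(\lambda)})$. By Brouwer's theorem, some $\lambda$ is proportional to $r(\lambda)$. Fix this $\lambda$.

The function $\varphi(u)=\ln(1+e^{-u})$ is convex, so for $z\in R'$,

$$\varphi(\beta M_z(\lambda))-\varphi(M_z(\Theta^*))\le r_z\,\bigl(M_z(\Theta^*)-\beta M_z(\lambda)\bigr).$$

Instances outside $R'$ have zero loss. Put $\bar r=\frac1m\sum_{z\in R'}r_z\le1$. By (3) and Lemma 7, the average excess loss is at most

$$\bar r\Bigl(B\sqrt{2I_G(\lambda)}-2\beta I_G(\lambda)+\frac{2\beta Nm}T\Bigr)\le\frac{B^2}{4\beta}+\frac1{10\beta}.$$

As $\varphi$ is 1-Lipschitz, rounding with $\zeta=1/(20N\beta^2)$ adds at most $1/(10\beta)$. The class has two values, so $\gamma\le1/2$ and $B\ge\ln2$. The total is thus at most $B^2/\beta$. The weights do not depend on $\Theta^*$ or $\gamma$. ∎

**Proof of Theorem 3:** The given $\Theta^*$ has margin at least $\sigma=1/(2k)$, and $\ln(1/\gamma)$ is at most the input length. For naïve Bayes, apply Theorem 6 to its log-odds divided by $\sigma$. (If only one class occurs, unit weights suffice.)

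*Membership.* Use the map $\Phi$ from the proof of Theorem 1, with an inverse-polynomial $\Delta\le\sigma^2/(2B^2)$. All nonzero counts are at least 1. So the finite margins are bounded by $N\ln(m+T+K)$ in absolute value, and are $O(NT)$-Lipschitz in $\lambda$. Thus $\Phi$ has a polynomial Lipschitz constant, and it can be evaluated to any precision in polynomial time.

Finding an approximate fixed point of such a map is in PPAD (Pap94; EY10). Choose $\lambda$ with

$$\|\Phi(\lambda)-\lambda\|_1\le\frac{\Delta}{4N\ln(m+T+K)}.$$

This costs a further $\Delta/4$ in the proof of Theorem 1, so all margins remain positive.

*Hardness.* We build a sample on which correct classification forces certain tables to be nearly equal in the two classes. These equalities will encode a circuit.

*Step 1: Ratio systems.* A ratio system has variables $\xi_1,\dots,\xi_V\in(0,1)$. For each $i$ it has two affine forms $A_{i,1}$ and $A_{i,0}$, with nonnegative integer coefficients and constant terms at least 1. A solution satisfies

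$$\frac12\le\frac{\xi_i}{1-\xi_i}\cdot\frac{A_{i,0}(\xi)}{A_{i,1}(\xi)}\le2\qquad\text{for all }i.\tag{4}$$

We show that finding a solution is PPAD-hard, even when the coefficients are bounded by an absolute constant.

We use Pure-Circuit, which is PPAD-complete (DFHM22). An instance is a circuit, possibly cyclic, in which every wire is an output of exactly one gate. The task is to assign each wire a value in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Let $Z=2^{400}$. Define the *level* $v_j$ of a variable by $Z^{v_j+4}=1+Z^8\xi_j$. A *term* is either a level or a constant in $\{-1,0,1\}$. For any term $v$, the quantity $Z^{v+4}$ is an affine form of the allowed kind. Given sets $\mathcal P$ and $\mathcal N$ of one or two terms each, define a variable $i$ by

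$$A_{i,1}=\sum_{v\in\mathcal P}Z^{v+4},\qquad A_{i,0}=Z^4\sum_{v\in\mathcal N}Z^{v+4}.$$

Let $u=\max\mathcal P-\max\mathcal N$. In a solution, $\xi_i/(1-\xi_i)$ is within a factor 4 of $Z^{u-4}$. So $\xi_i$ is within a factor 8 of $\min(1,Z^{u-4})$. Hence $1+Z^8\xi_i$ is within a factor 16 of $Z^{\mathrm{clip}(u)+4}$, where clip truncates to $[-4,4]$. That is,

$$|v_i-\mathrm{clip}(u)|\le0.01.$$

Two such variables double a level, by computing $v-(0-v)$. Doubling twice sends any level at least $0.99$ above 3, and any level at most $-0.99$ below $-3$. Call this amplification.

Read a level as 1 if it is at least 3, as 0 if it is at most $-3$, and as $\bot$ otherwise. Amplifying $0-\max(v,v')$ implements NOR. Amplifying $v-1$ and $v-(-1)$ implements PURIFY. This completes the first reduction.

*Step 2: The sample.* Let $\Omega$ be the sum of all coefficients and constant terms of the system, and let $d=4\Omega$. There are $2V+1$ *cells*: cell $0$, and a cell $(i,b)$ for each variable $i$ and bit $b$. Cell $\kappa$ holds positive instances $\kappa^+_1,\dots,\kappa^+_d$ and negative instances $\kappa^-_1,\dots,\kappa^-_d$. Thus $m=2d(2V+1)$. We call $0^+_d$ the *spare*.

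Let $I_{i,b}$ be the negative instances of cell $(i,b)$. Choose disjoint sets $O_{i,b}$ of positive instances, avoiding the spare and every $\kappa_1^+$, as follows. From cell $0$, the set $O_{i,b}$ takes as many instances as the constant term of $A_{i,b}$. From cell $(j,1)$, it takes as many as the coefficient of $\xi_j$ in $A_{i,b}$.

We specify each binary attribute by the set of instances on which it equals 1. Put $Q=1000m^3$.

- The *root* is the empty set.
- The *links* are children of the root, and each appears in $Q$ copies. They are the sets $\{\kappa_1^+,\kappa_t^-\}$ for all $\kappa$ and $t$; the sets $\{\kappa_t^+,\kappa_1^-\}$ for $t\ge2$, except the one that contains the spare; and the sets $\{(i,0)_1^+,(i,1)_1^+,0_1^-\}$ for all $i$.
- *Hub* $i$ is $O_{i,0}\cup O_{i,1}\cup I_{i,0}\cup I_{i,1}$. It is a child of the root and appears once.
- *Leaf* $i$ is $O_{i,1}\cup I_{i,1}$. It is a child of hub $i$ and appears in $Q$ copies.

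The class is a parent of every attribute, so the structure is a TAN.

Put $\zeta=1/(16m)$. Given distributions $\mu$ on the positive instances and $\nu$ on the negative ones, we write $x_\kappa=\mu(\kappa_1^+)$.

*Step 3: The sample is separable.* We claim that for all $\mu$ and $\nu$, the two means of some attribute differ by at least $\zeta$. Suppose that no link has this property. Then in cell $\kappa$, each negative instance has mass within $\zeta$ of $x_\kappa$, and each positive instance other than the spare has mass within $2\zeta$ of $x_\kappa$. Also $|x_{i,0}+x_{i,1}-x_0|\le2\zeta$.

Summing the negative masses gives $1\le m(x_0+4\zeta)$, so $x_0\ge12\zeta$. Hub 1 has $\nu$-mass at least $d(x_0-4\zeta)$, and $\mu$-mass at most $\Omega(x_0+4\zeta)$. These differ by more than $\zeta$, which proves the claim.

By the minimax theorem, some vector $u$ with $\|u\|_1\le1$ scores every positive instance at least $\zeta$ higher than every negative one. Linear programming finds it. Give attribute $j$ log-odds $cu_j/2$ in class $c$, regardless of its other parent, and set the class prior to put the threshold in the middle of the gap. This net has entries at least $1/6$ and margin at least $\zeta/2$. A rational approximation is a valid $\Theta^*$, with $k=64m$.

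*Step 4: Perfect weights make the link and leaf tables nearly equal.* Suppose that $\mathrm{OFE}(\omega)$ classifies $S$ correctly. Let $\mu$ and $\nu$ be the weights, normalized within each class. On $S$, the log-odds have the form

$$L(z)=\text{const}+Q\sum_jw_j\,[z\in\text{link }j]+\sum_ih_i\,[z\in\text{hub }i]+Q\sum_{i,b}g_{i,b}\,[z\in O_{i,b}\cup I_{i,b}].$$

Here $w_j$ is the logit of the $\mu$-mass of link $j$ minus the logit of its $\nu$-mass, and $h_i$ is the same quantity for hub $i$. The leaf terms are

$$g_{i,b}=\ln\frac{\mu(O_{i,b})}{\mu(O_{i,0}\cup O_{i,1})}-\ln\frac{\nu(I_{i,b})}{\nu(I_{i,0}\cup I_{i,1})}.$$

All of these numbers are finite, and $g_{i,0}\,g_{i,1}\le0$. Let $\Gamma$ be the largest of the $|w_j|$ and $|g_{i,b}|$.

The two masses of a link differ by a factor of at most $e^\Gamma$. This gives three estimates:

- (E1) each negative instance of cell $\kappa$ has mass within a factor $e^\Gamma$ of $x_\kappa$;
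- (E2) each positive instance of cell $\kappa$, other than the spare, has mass within a factor $e^{2\Gamma}$ of $x_\kappa$;
- (E3) $x_{i,0}+x_{i,1}$ is within a factor $e^{2\Gamma}$ of $x_0$.

Summing the negative masses gives $x_0\ge e^{-3\Gamma}/m$. Each hub contains a positive instance of cell $0$ and all of $I_{i,0}\cup I_{i,1}$, and it omits $0_1^+$ and $0_1^-$. So a hub and its complement each have mass at least $x_0e^{-3\Gamma}$, under both $\mu$ and $\nu$. Therefore

$$|h_i|\le12\Gamma+2\ln m.\tag{5}$$

We now average $L$ against a second, "test" assignment of masses. For each $i$, choose a bit $b_i$ with $g_{i,b_i}\ge0\ge g_{i,1-b_i}$. Give test mass $1$ to each instance of cell $0$, mass $1-1/(4d)$ to each instance of cell $(i,b_i)$, and mass $1/(4d)$ to each instance of cell $(i,1-b_i)$. Every link then has equal positive and negative test mass, and so do the two classes.

Next, adjust the test masses so that on each link $j$, positive minus negative mass equals $-\zeta\,\mathrm{sgn}(w_j)$. Adjust the instances in this order, using one link for each:

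1. the instances $0_t^-$;
2. the instances $(i,1)_1^+$;
3. the remaining negative instances;
4. the instances $\kappa_t^+$ with $t\ge2$, other than the spare.

No mass moves by more than $4\zeta\le1/(4d)$, and the total movement is at most $1/4$. Finally, adjust the spare so that the two classes again have equal totals. All test masses remain nonnegative.

Before the adjustment, each $O_{i,b}$ had test mass between $1$ and $\Omega$. So the test mass of $O_{i,b}$ minus that of $I_{i,b}$ is now at most $-1/2$ when $b=b_i$, and at least $1/2$ otherwise. On each hub, the two classes differ in test mass by at most $2d$.

Since every instance is classified correctly, the sum of $cL(z)$, weighted by the test masses, is positive. The constant term cancels. Using (5) and $dV\le m/4$,

$$0<-Q\zeta\sum_j|w_j|-\frac Q2\sum_{i,b}|g_{i,b}|+2d\sum_i|h_i|\ \le\ -Q\zeta\,\Gamma+6m\Gamma+m\ln m.$$

As $Q\zeta>62m^2$, this forces $\Gamma<1/56$.

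*Step 5: Decoding.* Put $\xi_i=\nu(I_{i,1})/\nu(I_{i,0}\cup I_{i,1})$. By (E1) and (E3), $\xi_i$ is within a factor $e^{4\Gamma}$ of $x_{i,1}/x_0$. By (E2), $\mu(O_{i,b})$ is then within a factor $e^{6\Gamma}$ of $x_0A_{i,b}(\xi)$. Since $|g_{i,b}|\le\Gamma$, the odds $\xi_i/(1-\xi_i)$ are within a factor $e^{2\Gamma}$ of $\mu(O_{i,1})/\mu(O_{i,0})$. The combined factor is $e^{14\Gamma}<2$, so $\xi$ satisfies (4). The construction and the decoding both take polynomial time. ∎

**Proof of Proposition 4:** Fix an attribute $i$, and write $a=a_{ix_i}$ and $n=n_+$. Using $\sqrt{a+1}-\sqrt a\ge1/(2\sqrt{a+1})$, we obtain

$$e^{D_i-D_i'}\ge\sqrt{\frac n{n+1}}\Bigl(1+\frac{e^{y_i}}{2n}\Bigr),\qquad y_i=D_i-\frac12\ln\frac{p_{ix_i}}{q_{ix_i}}-\frac12\ln\Bigl(1+\frac1a\Bigr).$$

The function $y\mapsto\ln(1+e^y/(2n))$ is convex. It therefore lies above its tangent at $0$, which is $\ln(1+1/(2n))+y/(2n+1)$. Also $(1+1/(2n))^2\ge1+1/n$. Hence $D_i-D_i'\ge y_i/(2n+1)$. Summing over $i$ gives the claim. ∎

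The last two proofs use one more fact. Let $\tau_i$ be the total variation distance between $p_i$ and $q_i$. Then $\|p_i-q_i\|_2^2\le2\tau_i^2\le2(1-e^{-2D_i})\le4D_i$. By Cauchy–Schwarz, every linear $f$ satisfies

$$\mathbb E_pf-\mathbb E_qf\le2\|w\|\sqrt D.\tag{6}$$

**Proof of Theorem 5:** Let $W=D+\rho^2/8$. Consider a mistake on a positive instance, so that $\ell(\mathbf x)\le-\rho$, and write $n=n_+$. The update increases $\rho$ by $s=\ln(1+1/n)$. Proposition 4 gives

$$W'-W\le\frac{-D+\eta}{2n+1}+\frac\rho4\Bigl(s-\frac2{2n+1}\Bigr)+\frac{s^2}8.$$

We have $0\le s-2/(2n+1)\le1/(12n^3)$ and $\rho\le\ln n$. So the last two terms total at most $1/(6n^2)$. Since $\eta\le\sum_i1/(2a_{ix_i})$ and $a_{ix_i}\le n$,

$$W'-W\le-\frac D{2n+1}+\sum_i\frac1{2a_{ix_i}^2}.$$

Negative mistakes are symmetric. Over the whole run, each count contributes at most $\frac12\sum_{j\ge0}(\alpha+j)^{-2}\le1/\alpha$ to the last term. So at all times,

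$$W+\sum_{\text{past mistakes }t}\frac{D^{(t)}}{2n^{(t)}+1}\ \le\ W_{\text{initial}}+\frac K\alpha,\tag{7}$$

where $D^{(t)}$ and $n^{(t)}$ are the distance and the total of the updated class just before mistake $t$.

(a) The instance space is finite, so we may choose $f$ with $cf(\mathbf x)\ge1$ on the sequence. Suppose there are infinitely many mistakes. By (7), $\rho$ stays bounded, so both class totals tend to infinity. The pseudo-counts become negligible, and $\liminf(\mathbb E_pf-\mathbb E_qf)\ge2$. By (6), $D$ is eventually bounded away from 0. The sum in (7) then diverges, a contradiction.

(b) Here $W_{\text{initial}}=0$. So (7) gives $|\rho|\le\varepsilon/2$ and $\|w\|\sqrt D\le\varepsilon/\sqrt{32}$. Let $H_+$ and $H_-$ be the hinge losses of $f$ on the positive and negative mistakes. Then

$$\mathbb E_pf\ge1-\frac{H_++n_0(1+|\bar f|)}{n_+},\qquad -\mathbb E_qf\ge1-\frac{H_-+n_0(1+|\bar f|)}{n_-}.$$

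Adding these and using (6),

$$2\bigl(1-\varepsilon/\sqrt{32}\bigr)\min(n_+,n_-)\le H_++H_-+2n_0(1+|\bar f|).$$

The number of mistakes is at most $n_++n_-\le(1+e^{\varepsilon/2})\min(n_+,n_-)$. Finally, $1+e^{\varepsilon/2}\le2(1+\varepsilon)(1-\varepsilon/\sqrt{32})$ for $0<\varepsilon\le1$. ∎

**Proof of Theorem 6:** Put $\delta=1/\|w\|^2$, $\tau=1/(2n+1)$ and $T=\lceil\tau^{-1}\ln(Nm/\tau)\rceil$. Suppose that the algorithm makes $2T$ steps.

The frequencies $p$ and $q$ are always averages of positive and of negative instances, respectively. So (6) gives $D^{(t)}\ge\delta$ throughout. A misclassified instance has nonzero counts in both classes, and every nonzero initial frequency is at least $1/m$. Hence $D^{(0)}\le N\ln m$.

The class totals are equal, so $\rho=0$. Rescaling a class does not change $D$. Proposition 4 therefore gives

$$D^{(t+1)}\le(1-\tau)D^{(t)}+\tau\eta_t.\tag{8}$$

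Each nonzero count starts at $n/m$ or more and ends at $n$ or less. Each step in its class divides it by $1+1/n$, and each increment multiplies it by $1+1/a$, where $a$ is its current value. Take logarithms and sum over the counts, of which there are at most $K/2$ per class. This gives

$$\sum_{t<2T}\eta_t\le\frac K2\ln m+\frac{KT}{2n}\le\frac K2\ln m+\frac{T\delta}2.$$

Now unroll (8) and sum over $T<t\le2T$:

$$T\delta\le\frac{(1-\tau)^T}\tau D^{(0)}+\sum_{t<2T}\eta_t\le\ln m+\frac K2\ln m+\frac{T\delta}2.$$

Thus $T\le2K\delta^{-1}\ln m\le2n\ln m$, which contradicts the choice of $T$. ∎
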